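# How Much Data Does a Physics Prior Save? An Equilibrium-Measure Law for Safety Certification with High-Degree Polynomial Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral-norm bound around a nominal physical model can shorten the experiment needed to certify safety of a polynomial system. We determine by how much, for a fixed plant and a monomial dictionary whose degree tends to infinity. We assume that the plant lies strictly inside the prior, that it admits a robustly invariant safe set, and that samples can be placed freely. As the degree grows and then the noise vanishes, the ratio of the smallest sample sizes with and without the prior converges to $\inf_S\theta(S)$. The infimum runs over robustly invariant safe sets containing the initial set. Here $\theta(S)$ is the mass of $S$ under the equilibrium measure of the union of $S$ and the complex unit torus. The limit is always below one, and it does not depend on the accuracy of the prior. For the interval $[-R,R]$ with $R\ge1$, the saved fraction $1-\theta$ equals $\frac4\pi\arctan\frac1R$. For cubes $[-R,R]^n$ with $n\to\infty$, it jumps from one to zero at $R=2$, following a Laplace law in a window of width $(\log n)/n$.

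## I. Introduction

A data-driven safety guarantee must cover every model that the available information fails to exclude. When the nonlinearities of a plant are uncertain, the usual precaution is to put all monomials up to a generous degree into the dictionary. Each added monomial then has to be constrained, either by measurements or by prior knowledge.

**State of the Art.** Ashoori, Aminzadeh, Nejati, and Lavaei [1] combine such a dictionary with a spectral-norm bound on the distance to a first-principles model, and they synthesize robust control barrier certificates (R-CBCs). In their three benchmarks, the prior lowers the sample size from 13 to 2, from 31 to 15, and from 35 to 13. For linear systems, similar priors appear in [2], [3]. These works give conditions under which a given data set suffices, and the savings in [1] are observed numerically. This leaves a question: *what fraction of the data does the prior save as the dictionary grows, and what determines that fraction?*

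**Central Contribution.** We answer this question in the limit of large degree. The prior acts like a free experiment on the complex unit torus, and real samples are needed only for the part of the equilibrium measure that lies off the torus. Throughout, the plant is fixed and lies strictly inside the prior.

1. For plants with a robustly invariant safe set, freely placed samples, and vanishing noise, we find the exact limiting ratio of the sample sizes with and without the prior (Theorem 1). The lower bound holds at every noise level, for every experiment and every form of certificate with continuous state feedback.
2. For constant input matrices and convex domains, we bound from below the sample size required by the matrix inequality of [1]. Constant multipliers attain this bound under a strict contraction condition and polynomially small noise (Theorem 2).
3. We evaluate $\theta$ on intervals and bound it on cubes. In particular, every prior of finite radius saves a positive fraction of the data (Theorem 3).
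4. For cubes of half-width $2+c(\log n)/n$, we show that the saved fraction tends to $\frac12e^{-2c}$ if $c\ge0$, and to $1-\frac12e^{2c}$ if $c\le0$ (Theorem 4). The degree tends to infinity before the dimension $n$.

**Existing Relevant Literature.** Our notion of certifying data is an instance of data informativity [4]. Minimal experiments for linear stabilization are studied in [5], and statistical sample complexity for Lyapunov certificates in [6]. The harm that superfluous monomials can do to feasibility is noted in [7].

Our main external tool is the equidistribution theorem for Fekete points of Berman, Boucksom, and Witt Nyström [8]. Lemma 1 is a short consequence of it. The closest results in approximation theory are those of Prokhorov, Saff, and Yattselev [9], on widths of univariate polynomials that are bounded on a curve surrounding the set of interest. General limit theorems for the relative spectrum of two norms on polynomials are due to Chen and Maclean [10] and Finski [11]. They concern a fixed dimension. Stabilizing interpolation by slight oversampling and a localizing factor is a known device [12], [13], and we adapt it in Lemma 2; see also [14]. To our knowledge, the variational formula for safety and the high-dimensional transition are new.

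**Organization.** Section II states the problem. Section III relates the prior to equilibrium measures, and Section IV derives the sample sizes. Section V analyzes cubes. Section VI gives two case studies, and Section VII concludes.

## II. Problem Description

### A. Notation

Let $\mathcal P_h$ be the space of complex polynomials of total degree at most $h$ in $n$ variables. Its dimension is $p=p_h=\binom{n+h}{n}$, and $p_h=0$ for $h<0$. We write $\|q\|_S=\sup_S|q|$, and $\|q\|_c$ for the Euclidean norm of the monomial coefficients of $q$. On the torus $\mathbb T^n=\{z\in\mathbb C^n:|z_1|=\dots=|z_n|=1\}$,
$$\|q\|_c\le\|q\|_{\mathbb T^n}\le\sqrt p\,\|q\|_c. \tag{1}$$
The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm. We fix a full-column-rank weight $\Upsilon$ and put $\Phi=\Upsilon^\top\Upsilon$, $|v|_\Upsilon=\|\Upsilon v\|_2$, and $\mathbb B_\eta=\{v\in\mathbb R^n:|v|_\Upsilon\le\eta\}$. Logarithms are natural.

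### B. Polynomial Systems and the Physics Prior

Consider a fixed plant
$$x^+=f(x)+g(x)u+\omega,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^l,\quad \omega\in\mathbb B_{\epsilon_\omega},$$
with polynomial $f,g$, with $f(0)=0$, and with $\epsilon_\omega>0$. The safe set $X_{\mathbf s}$, which is $X\setminus X_{\mathbf u}$ in the notation of [1], is bounded. The initial set $X_{\mathbf i}\subset\operatorname{int}X_{\mathbf s}$ is nonempty and compact. For a feedback $u=\nu(x)$, write $F_\nu=f+g\nu$.

The dictionary $\mathcal M_h(x)$ lists all $m=p-1$ monomials of degrees $1,\dots,h$. The input dictionary $\mathcal Q_h(x)$ has at most $lp$ rows, and its entries are zero or monomials of degree at most $h$. We assume that, for all large $h$,
$$f(x)+g(x)u=\Omega\,y(x,u),\qquad y(x,u)=[\mathcal M_h(x);\,\mathcal Q_h(x)u],$$
for some matrix $\Omega$. Following [1], the physics prior with nominal matrix $\tilde\Omega$ consists of the models $\Omega'$ satisfying
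$$\|\Upsilon(\Omega'-\tilde\Omega)\|_2\le\epsilon_\Omega. \tag{2}$$

The following assumption is in force throughout.

**Assumption 1 (Strict Prior).** There are $\epsilon_\Omega,\sigma>0$, independent of $h$, such that $\|\Upsilon(\Omega-\tilde\Omega)\|_2\le\epsilon_\Omega-\sigma$.

It holds, for example, when (2) is strict at one degree and both matrices are padded with zeros as $h$ grows.

### C. Certifying Data

**Definition 1 (Certifying Data).** A data set consists of $T$ triples $(x_j,u_j,x_j^+)$ with $x_j^+-\Omega y_j\in\mathbb B_{\epsilon_\omega}$, where $y_j=y(x_j,u_j)$. A model $\Omega'$ is *consistent* if it satisfies (2) and $x_j^+-\Omega'y_j\in\mathbb B_{\epsilon_\omega}$ for all $j$.

The data *certify safety* if one continuous state feedback keeps all trajectories from $X_{\mathbf i}$ inside $X_{\mathbf s}$ forever, for every consistent model and every disturbance sequence in $\mathbb B_{\epsilon_\omega}$.

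Let $T_{\rm PG}$ be the smallest size of a certifying data set. Let $T_{\rm DD}$ be the same quantity when (2) is dropped from the definition of consistency.

**Definition 2 (Admissible Set).** A compact set $S$ with $X_{\mathbf i}\subseteq S\subset\operatorname{int}X_{\mathbf s}$ is *admissible* if $F_\nu(S)+\mathbb B_\eta\subseteq S$ for some continuous $\nu$ and some $\eta>0$.

By the Weierstrass theorem, $\nu$ may be taken polynomial after halving $\eta$.

> **Problem 1.** Determine the behavior of $T_{\rm PG}/T_{\rm DD}$ as the dictionary degree $h$ tends to infinity.

## III. Equilibrium Measure of the Physics-Guided Set

By (1), a bound on coefficients is a bound on the torus, up to a polynomial factor. We therefore let real points compete with torus points for the $p$ nodes of an interpolation problem.

### A. Equilibrium Mass

For a nonpluripolar compact set $E\subset\mathbb C^n$, let $V_E$ be its Siciak extremal function, so that $|q|\le\|q\|_Ee^{hV_E}$ for $q\in\mathcal P_h$. The equilibrium measure $\mu_E$ is the normalized Monge–Ampère measure of the upper regularization of $V_E$. It is a probability measure on $E$ that gives no mass to pluripolar sets. For $n=1$, it is harmonic measure at infinity. We use three published facts.

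- **(F1)** Suppose that, for each $h$, points $z_1,\dots,z_p\in E$ maximize $|\det[z_j^\alpha]_{j,\,|\alpha|\le h}|$ up to a factor $e^{o(hp)}$. Then their empirical measures converge weakly to $\mu_E$ [8, Theorems A and C].
- **(F2)** If compact sets $E_j$ decrease to $E$, then $\mu_{E_j}\to\mu_E$ weakly [15, Ch. 5], [16].
- **(F3)** For a nonpolar compact $E\subset\mathbb C$, one has $V_{E^n}(z)=\max_iV_E(z_i)$ and $\mu_{E^n}=\mu_E^{\otimes n}$ [15], [17].

**Definition 3 (Equilibrium Mass).** For a compact $S\subset\mathbb C^n$ such that $S\cap\mathbb T^n$ is pluripolar, put
$$\theta(S)=\mu_{S\cup\mathbb T^n}(S)=1-\mu_{S\cup\mathbb T^n}(\mathbb T^n).$$

Every compact real set qualifies, since it meets the torus in finitely many points.

### B. Mixed Fekete Configurations

Give weight $1$ to points of $S$ and weight $s>0$ to points of $\mathbb T^n$. A common point may be used in either role. A *mixed Fekete configuration* consists of $p$ points that maximize $|\det[z_j^\alpha]|$ times the product of their weights. Let $Z$ be the nodes taken from $S$, and $Z'$ those taken from $\mathbb T^n$.

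**Lemma 1 (Counting Nodes).** Let $S$ be as in Definition 3.

(a) The Lagrange polynomial $\ell_z$ of each $z\in Z$ satisfies $\|\ell_z\|_S\le1$. For all $q\in\mathcal P_h$,
$$\max\{\|q\|_S,\ s\|q\|_{\mathbb T^n}\}\le\sum_{z\in Z}|q(z)|+s\sum_{z\in Z'}|q(z)|. \tag{3}$$

(b) For each $\beta>0$ there is $\xi_0>0$ such that $\big||Z|/p-\theta(S)\big|\le\beta$ whenever $h$ is large and $|\log s|\le\xi_0h$.

(c) Let $\log a_h=o(h)$. Then $\|q\|_S\ge a_h\|q\|_c$ on a subspace $\mathcal V_h\subseteq\mathcal P_h$ of dimension $(\theta(S)+o(1))p$. Also $\|q\|_S\le a_h\|q\|_c$ on a subspace $\mathcal W_h$ of dimension $(1-\theta(S)+o(1))p$.

(d) The function $\theta$ is nondecreasing under inclusion.

(e) Let $S$ be real. Suppose that $\|q\|_S\le C\|q\|_c$ for every real $q\in\mathcal P_h$ vanishing at $0,x_1,\dots,x_T\in\mathbb R^n$. Then $T\ge(\theta(S)-o(1))p$, where the error term depends only on $S$, $C$, and $h$.

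*Proof.* (a) Replacing a node by another point cannot increase the weighted determinant. By Cramer's rule, $w(\zeta)|\ell_z(\zeta)|\le w(z)$ for every node $z$ and every candidate point $\zeta$, where $w$ is the weight. The identity $q=\sum_zq(z)\ell_z$ now gives (3).

(b) It suffices to prove $|Z|/p\to\theta(S)$ along every sequence with $\log s=o(h)$. The unweighted determinant is within a factor $e^{p|\log s|}$ of its maximum on $S\cup\mathbb T^n$, so (F1) applies. Since both sets are closed,
$$\limsup|Z|/p\le\theta(S),\qquad \limsup|Z'|/p\le1-\theta(S).$$
The claim follows from $|Z|+|Z'|=p$.

(c) For $\mathcal V_h$, take the polynomials vanishing on $Z'$, with $s=pa_h$. For $\mathcal W_h$, take those vanishing on $Z$, with $s=p^{-3/2}a_h$. Then use (1), (3), and (b).

(d) Let $S\subseteq S'$. The space $\mathcal V_h$ for $S$ with $a_h=2$ meets the space $\mathcal W_h$ for $S'$ with $a_h=1$ only at zero. Comparing dimensions gives $\theta(S)\le\theta(S')$.

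(e) By taking real and imaginary parts, the hypothesis extends to complex $q$. It then holds on a subspace of codimension at most $T+1$. For $a_h=2C$, this subspace meets $\mathcal V_h$ only at zero. ∎

### C. Bounded Noise Amplification

Inequality (3) may amplify noise by a factor $p$. Slight oversampling reduces this factor to a constant.

**Lemma 2 (Stable Sampling).** Let $S\subset\mathbb R^n$ be nonempty and compact, let $O\supset S$ be open in $\mathbb R^n$, and let $\beta>0$. There are $\Lambda,\xi>0$ such that, for all large $h$, some $Z\subset O$ with $|Z|\le(\theta(S)+\beta)p_h$ satisfies
$$\|q\|_S\le\Lambda\|q\|_Z+e^{-\xi h}\|q\|_{\mathbb T^n}\qquad\text{for all }q\in\mathcal P_h. \tag{4}$$
If $(1+\beta)p_h$ points are allowed, the last term can be omitted.

*Proof.* Let $S'=S+[-2\rho,2\rho]^n$. Apply (F2), and the portmanteau theorem to the closed set $\mathbb R^n$. This allows us to choose $\rho>0$ with $S'\subset O$ and $\theta(S')\le\theta(S)+\beta/2$.

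Take a mixed Fekete configuration for $S'$, of degree $H=h+\lfloor\xi h\rfloor$ and with weight $s=e^{-3\xi h}$. Since $p_H/p_h\to(1+\xi)^n$, Lemma 1(b) gives the required bound on $|Z|$ once $\xi$ is small. Fix such a $\xi$.

Let $d$ be the largest odd integer with $n(n+1)d\le\lfloor\xi h\rfloor$. The function $\chi(t)=\sin(d\arcsin t)/(d\,t)$ is a polynomial of degree $d-1$. It satisfies $\chi(0)=1$, and $|\chi(t)|\le\min\{1,1/(d|t|)\}$ on $[-1,1]$. By the Bernstein–Walsh inequality, $|\chi|\le(1+\sqrt2)^d\le e^d$ on the complex unit disc.

Choose $b\ge1$ with $S'\subseteq[-b,b]^n$. For $x\in S$, put
$$\chi_x(z)=\prod_{i=1}^n\chi\Big(\frac{z_i-x_i}{2b}\Big)^{n+1}.$$
Then $q\chi_x\in\mathcal P_H$ and $\|\chi_x\|_{\mathbb T^n}\le e^{\xi h}$. Applying (3) to $q\chi_x$ gives
$$|q(x)|\le\|q\|_Z\sum_{z\in Z}|\chi_x(z)|+p_He^{-2\xi h}\|q\|_{\mathbb T^n}.$$

It remains to bound the sum uniformly in $x$ and $h$. Nodes with $\|z-x\|_\infty>\rho$ contribute at most $p_H(2b/(d\rho))^{n+1}$, which tends to zero.

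On the cube $x+[-\rho,\rho]^n$, Bernstein's inequality and Lemma 1(a) bound every partial derivative of $\operatorname{Re}\ell_z$ by $H/\rho$. Since $\ell_z$ equals one at $z$ and zero at the other nodes, the nodes in this cube are $\rho/(nH)$-separated in the maximum norm. As $H/d$ is bounded, each cube of side $1/d$ contains boundedly many of them. Their contribution is therefore at most a constant times $\sum_{k\in\mathbb Z^n}(1+\|k\|_\infty)^{-n-1}<\infty$. This proves (4).

For the last claim, repeat the argument with ordinary Fekete points of $S'$. For these, Lemma 1(a) holds with $s=0$ and $Z'=\emptyset$. ∎

## IV. Data Requirements of Physics-Guided Safety

### A. The Exact Fraction

**Theorem 1 (Value of the Prior).** Suppose that an admissible set exists, and put
$$\theta^\star=\inf\{\theta(S):S\text{ admissible}\}.$$

(i) For every $\epsilon_\omega>0$, one has $T_{\rm DD}\ge m$ and $\liminf_{h\to\infty}T_{\rm PG}/m\ge\theta^\star$.

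(ii) For every $\beta>0$ there is $\bar\epsilon>0$, independent of $h$ and of the prior, with the following property. If $\epsilon_\omega\le\bar\epsilon$ and $h$ is large, then some set of at most $(\theta^\star+\beta)m$ state–input pairs, with states in $X_{\mathbf s}$, yields certifying data for every noise realization. Without the prior, $(1+\beta)m$ pairs suffice.

Consequently,
$$\lim_{\epsilon_\omega\to0}\ \limsup_{h\to\infty}\Big|\frac{T_{\rm PG}}{T_{\rm DD}}-\theta^\star\Big|=0. \tag{5}$$

*Proof.* (i) The certifying feedback may vary with $h$. We therefore first extract an admissible set from a finite family that does not depend on $h$.

Write $\epsilon=\epsilon_\omega$. Tile $\mathbb R^n$ by congruent closed cubes of $\Upsilon$-diameter at most $\epsilon/4$. Let $k_0$ be the number of cubes meeting $X_{\mathbf s}$, and let $D\ge\epsilon$ bound the $\Upsilon$-diameter of $X_{\mathbf s}$.

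Consider certifying data with feedback $\nu$. Put $S_0=X_{\mathbf i}$, and let $S_{k+1}$ be the union of $X_{\mathbf i}$ and all cubes meeting $F_\nu(S_k)+\mathbb B_{\epsilon/4}$. These sets increase, and
$$S_{k+1}\subseteq X_{\mathbf i}\cup\big(F_\nu(S_k)+\mathbb B_{\epsilon/2}\big). \tag{6}$$
Thus the true plant can reach every point of $S_k$. Safety gives $F_\nu(S_k)+\mathbb B_\epsilon\subseteq X_{\mathbf s}$, and so $S_{k+1}\subset\operatorname{int}X_{\mathbf s}$.

Each strict increase adds a cube, so the sequence stabilizes at $S=S_{k_0}$. This set is admissible with $\eta=\epsilon/4$. It belongs to a family of at most $2^{k_0}$ sets that is independent of $h$ and of the data.

Now let $q\in\mathcal P_h$ be real and nonzero, and let it vanish at $0,x_1,\dots,x_T$. Fix $v$ with $|v|_\Upsilon=1$. Replacing $f$ by $f+tqv$ changes no data residual. By Assumption 1, the new model is consistent for $0\le t\le t_0:=\sigma/\|q\|_c$. Put $t_k=t_0(\epsilon/2D)^k$. We claim that
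$$t_k\|q\|_{S_k}\le D\qquad\text{for all }k\ge0. \tag{7}$$

First, the model with $t=t_k$ can reach every point of $S_k$. This is trivial for $k=0$. For $k\ge1$, the induction hypothesis gives $t_k\|q\|_{S_{k-1}}\le\epsilon/2$. Half of the disturbance budget therefore cancels the perturbation on $S_{k-1}$, and the other half realizes the transitions in (6).

Hence, for $x\in S_k$, both $F_\nu(x)$ and $F_\nu(x)+t_kq(x)v$ lie in $X_{\mathbf s}$. Their distance is at most $D$, which proves (7).

Taking $k=k_0$ gives
$$\|q\|_S\le\frac D\sigma\Big(\frac{2D}{\epsilon}\Big)^{k_0}\|q\|_c.$$
Lemma 1(e), applied to each admissible member of the finite family, yields $T\ge(\theta^\star-o(1))p$.

Without the prior, $t_0$ can be arbitrarily large, so $q$ vanishes on $S$. This is impossible because $S$ has interior points. Thus no such $q$ exists, and $T+1\ge p$.

(ii) Choose an admissible $S$ with $\theta(S)\le\theta^\star+\beta/3$, together with a polynomial feedback $\nu$ and a margin $\eta$. Apply Lemma 2 at degree $h+\deg\nu$, with $O=\operatorname{int}X_{\mathbf s}$ and tolerance $\beta/3$. Sample at the pairs $(z,\nu(z))$, $z\in Z$. For large $h$, there are at most $(\theta^\star+\beta)m$ of them.

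For a consistent $\Omega'$ and a unit vector $a$, consider
$$q(x)=a^\top\Upsilon(\Omega'-\Omega)\,y(x,\nu(x)).$$
The data give $\|q\|_Z\le2\epsilon_\omega$, and the prior gives $\|q\|_{\mathbb T^n}=O(\epsilon_\Omega\sqrt p)$. By (4), the closed loops of $\Omega'$ and $\Omega$ differ on $S$ by at most $2\Lambda\epsilon_\omega+o(1)$ in the norm $|\cdot|_\Upsilon$, uniformly in $\Omega'$.

Set $\bar\epsilon=\eta/(4\Lambda+2)$. For $\epsilon_\omega\le\bar\epsilon$ and large $h$, model error and disturbance together lie in $\mathbb B_\eta$. Hence $S$ is invariant for every consistent model.

The case without the prior follows in the same way from the last claim of Lemma 2. Finally, (i) and (ii) imply (5). ∎

**Remark 1 (On the Accuracy of the Prior).** The number $\theta^\star$ does not depend on $\tilde\Omega$, $\epsilon_\Omega$, or $\Upsilon$. A model that is a thousand times more accurate saves the same limiting fraction of the data.

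**Remark 2 (On Single Trajectories).** Theorem 1 measures the cost of certification. The experiment in (ii) is built from a candidate pair $(S,\nu)$ and uses state resets. The lower bound also covers adaptive experiments and single trajectories.

If $\mathcal Q_h=I_l$ and the constant matrix $g$ has rank $n$, then (5) also holds for the shortest certifying single trajectories. To see this, take zero disturbance. Starting at the origin, apply each coordinate input and return in one step, and then visit the nodes of Lemma 2 in turn. This costs $2l+1$ extra samples, and the inputs are bounded independently of $h$. The first samples determine $g$ up to $O(\epsilon_\omega)$. Hence $\|q\|_Z=O(\epsilon_\omega)$ still holds in the proof of (ii). We make no such claim for underactuated plants.

### B. The Matrix Inequality for Quadratic R-CBCs

We next examine the only condition of [1, Theorem 2] that involves the data. Write $\mathcal M_h(x)=\mathcal C(x)x$, $u=K(x)x$, and $\Xi=[\mathcal C;\mathcal Q_hK]$. After a Schur complement, and with the Young parameter of [1] absorbed into $\lambda$ and the multipliers, the condition reads
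$$\begin{aligned}\|\bar P^{1/2}\Xi(x)^\top b\|_2^2-\lambda a^\top\bar Pa\le{}&\kappa_0(x)\big(\|b-\tilde\Omega^\top a\|_2^2-\epsilon_\Omega^2\,a^\top\Phi^{-1}a\big)\\&+\sum_{j=1}^T\kappa_j(x)\big((b^\top y_j-a^\top x_j^+)^2-\epsilon_\omega^2\,a^\top\Phi^{-1}a\big).\end{aligned}\tag{8}$$
It must hold for all vectors $a,b$ and all $x$ in a chosen domain $\tilde X$. Here $\bar P\succ0$, $\lambda\in(0,1)$, and $\kappa_j\ge0$. The barrier is $x^\top Px$ with $P=\bar P^{-1}$.

**Theorem 2 (Threshold of the Matrix Inequality).** Let $\mathcal Q_h=I_l$, and let $\tilde X$ be compact and convex with the origin in its interior.

(i) If (8) holds, then $T\ge(\theta(\tilde X)-o(1))m$ as $h\to\infty$, uniformly in the data, the noise level, and all design variables.

(ii) Suppose that a polynomial feedback $\nu$ with $\nu(0)=0$ satisfies $G(x)\bar PG(x)^\top\prec\lambda\bar P$ on $\tilde X$, for some $\bar P\succ0$ and $\lambda\in(0,1)$. Here $G(x)=\int_0^1DF_\nu(tx)\,dt$. Then there is $c>0$ such that, for large $h$ and $\epsilon_\omega\le ch^{-n-2}$, some $(\theta(\tilde X)+o(1))m$ state–input pairs make (8) feasible with constant multipliers, for every noise realization.

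*Proof.* (i) For a consistent $\Omega'$, the choice $b=\Omega'^\top a$ makes the right side of (8) nonpositive. Hence
$$\|P^{1/2}\Omega'\Xi(x)x\|_2\le\|P^{1/2}x\|_2\qquad\text{on }\tilde X.$$
Apply this to the true model and to the model $f+t_0qv$ from the proof of Theorem 1, choosing $v$ to be a top eigenvector of $P$. The triangle inequality gives $t_0|q(x)|\,\|v\|_2\le2\|x\|_2$. Since $\|v\|_2\ge1/\|\Upsilon\|_2$, we obtain $\|q\|_{\tilde X}\le C\|q\|_c$, with $C$ depending only on $\tilde X,\Upsilon,\sigma$. Now apply Lemma 1(e).

(ii) Let $\Xi(x)$ be the average of the Jacobian of $y(\cdot,\nu(\cdot))$ over the segment $[0,x]$. Then $\Xi(x)x=y(x,\nu(x))$ and $\Omega\Xi=G$. Sample at $(z,\nu(z))$, $z\in Z$, using a mixed Fekete configuration for $\tilde X$ with $s=e^{-\sqrt h}$. Lemma 1(b) gives the sample count.

Write $b=\Omega^\top a+r$. By compactness and Young's inequality, the left side of (8) is at most
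$$-c_1a^\top\Phi^{-1}a+C_1\|\Xi(x)^\top r\|_2^2,$$
with $c_1,C_1>0$ independent of $h$.

For $q=r^\top y(\cdot,\nu(\cdot))$, one has $\Xi(x)^\top r=\int_0^1\nabla q(tx)\,dt$. Markov's inequality on convex bodies [18] bounds its norm by $O(h^2)\|q\|_{\tilde X}$. Moreover, $\|q\|_{\mathbb T^n}=O(\sqrt p)\|r\|_2$. Hence (3) gives
$$C_1\|\Xi(x)^\top r\|_2^2\le\frac{\kappa_0}2\|r\|_2^2+\frac\kappa2\sum_j(r^\top y_j)^2,$$
where $\kappa=C_2h^4p$ and $\kappa_0=C_2h^4p^3s^2$ for a constant $C_2$.

Set $\kappa_j=\kappa$ for $j\ge1$. Use the inequality $\|w+w'\|_2^2\ge\frac12\|w\|_2^2-\|w'\|_2^2$ and the consistency of $\Omega$. They show that the right side of (8) is at least
$$\frac{\kappa_0}2\|r\|_2^2+\frac\kappa2\sum_j(r^\top y_j)^2-2\big(\kappa_0\epsilon_\Omega^2+p\kappa\epsilon_\omega^2\big)a^\top\Phi^{-1}a.$$
Since $\kappa_0\to0$ and $p\kappa=O(h^{2n+4})$, inequality (8) follows for small $c$ and large $h$. ∎

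## V. The Saving on Cubes

Write $\theta_n(R)=\theta([-R,R]^n)$. By Lemma 1(d), $\theta^\star=\theta_n(R)$ whenever $X_{\mathbf i}=[-R,R]^n$ is itself admissible.

### A. Fixed Dimension

**Theorem 3 (Explicit Saving).** For $R\ge1$,
$$\Big(\frac4\pi\arctan\frac1R\Big)^n\le1-\theta_n(R)\le\Big(\operatorname{arsinh}\frac eR\Big)^n,$$
with equality on the left when $n=1$. In particular, $\theta^\star<1$ in Theorem 1.

*Proof.* Let $E=\mathbb T^1\cup[-R,R]$ and $a=(R+1/R)/2$. The map $(z+1/z)/2$ sends the unbounded component of $\mathbb C\setminus E$ conformally onto $\mathbb C\setminus[-a,a]$, and the circle corresponds to $[-1,1]$. The arcsine law gives
$$\mu_E(\mathbb T^1)=\frac2\pi\arcsin\frac1a=\frac4\pi\arctan\frac1R.$$
This is the claimed equality for $n=1$.

For general $n$, let $S'$ consist of the points of $E^n$ with at least one coordinate in $[-R,R]$. It contains the cube, and $S'\cup\mathbb T^n=E^n$. It meets $\mathbb T^n$ inside the pluripolar set $\{\prod_i(z_i^2-1)=0\}$. The lower bound follows from (F3) and Lemma 1(d). Since $X_{\mathbf s}$ lies in some cube, $\theta^\star<1$.

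For the upper bound, (F3) gives $V_{[-R,R]^n}(z)\le\operatorname{arsinh}(\|z\|_\infty/R)$. Put $k=\lceil h\operatorname{arsinh}(e/R)\rceil$. If $q\in\mathcal P_h$ has no terms of degree below $k$, the Schwarz lemma on complex lines gives
$$\|q\|_c\le\|q\|_{\mathbb T^n}\le e^{-k}\max_{\|z\|_\infty\le e}|q(z)|\le\|q\|_{[-R,R]^n}.$$
These polynomials form a subspace of codimension at most $p_{k-1}$. For $a_h=1/2$, it meets $\mathcal W_h$ only at zero. Hence $1-\theta_n(R)\le\lim_h p_{k-1}/p_h=(\operatorname{arsinh}(e/R))^n$. ∎

### B. The Transition at Half-Width Two

In high dimension, we count the large singular values of the change of basis from monomials to Chebyshev polynomials. We show that, to leading order, they are governed by the Jordan blocks of the Laplacian. Throughout this subsection, $n\ge2$ and $h\ge n^3$, and $\mathcal P_h$ carries the norm $\|\cdot\|_c$.

For an invertible operator $A$ on $\mathcal P_h$, let $\varsigma_1(A)\ge\dots\ge\varsigma_p(A)$ be the logarithms of its singular values, multiplied by $n/h$. For $0\le k\le p$, put
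$$\Psi_k(A)=\frac1p\sum_{j\le k}\varsigma_j(A)=\frac n{hp}\log\|\wedge^kA\|_2,\qquad\langle A\rangle=\frac1p\sum_j|\varsigma_j(A)|.$$
Note that $\langle A\rangle=\max_k\Psi_k(A)+\max_k\Psi_k(A^{-1})$. Submultiplicativity of norms of exterior powers therefore gives
$$\langle AB\rangle\le\langle A\rangle+\langle B\rangle,\qquad|\Psi_k(AB)-\Psi_k(A)|\le\langle B\rangle, \tag{9}$$
and likewise for $BA$.

Let $\|Y\|_*=n\|Y\|_F/(h\sqrt p)$, where $\|\cdot\|_F$ is the Frobenius norm. Then $\langle I+tY\rangle\le|t|\,\|Y\|_*+o(t)$. By (9), every smooth path of invertible operators with $A(0)=I$ satisfies
$$\langle A(t)\rangle\le\int_0^t\|A^{-1}\dot A\|_*. \tag{10}$$

Let $[\cdot]_+$ delete all terms containing a negative exponent. Define the operators
$$Nz^\alpha=|\alpha|z^\alpha,\qquad L_jq=\Big[\sum_iz_i^{1-2j}\partial_iq\Big]_+\quad(j\ge1).$$
For $\alpha$ uniform on $\{|\alpha|\le h\}$, the variables $h-|\alpha|,\alpha_1,\dots,\alpha_n$ have the same law. Their mean is $h/(n+1)$, and their second moment is
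$$\frac{2h(h-1)}{(n+1)(n+2)}+\frac h{n+1}\le\frac{3h^2}{n^2}.$$
Since $\|L_jz^\alpha\|_c^2\le\sum_i\alpha_i^2$, it follows that
$$\|L_j\|_*\le\sqrt{3n},\qquad\langle r^{N-h}\rangle\le|\log r|\quad(r>0). \tag{11}$$

Finally, consider the series $\psi(z)=z+\sum_{j\ge1}c_jz^{1-2j}$ that converge near infinity. They form a group under composition. We say that $\psi$ has *order $M$* if $c_j=0$ for $j<M$. Put
$$C_\psi q=[q(\psi(z_1),\dots,\psi(z_n))]_+ .$$
This is an invertible operator on $\mathcal P_h$. Substituting $\psi$ into a negative power produces only negative powers, so $C_\phi C_\psi=C_{\psi\circ\phi}$.

**Lemma 3 (High-Order Substitutions).** Let $\psi$ have order $M$. There are $C,r_0>0$, depending only on $\psi$ and $M$, such that
$$\langle r^{-N}C_\psi r^N\rangle\le C\sqrt n\,r^{2M}\qquad(0<r\le r_0).$$
Moreover, $\langle C_\psi\rangle\le C+\frac{\log n}{2M}$ for large $n$.

*Proof.* One has $r^{-N}C_\psi r^N=C_{\psi_r}$, where $\psi_r(z)=r\psi(z/r)$ and $\psi_0(z)=z$. Write
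$$(\psi-z\psi')\circ\psi^{-1}=\sum_{j\ge M}b_jz^{1-2j}.$$
This series converges near infinity, so the $b_j$ grow at most geometrically. Differentiation gives $\partial_r\psi_r=\sum_jb_jr^{2j-1}\psi_r^{1-2j}$, and therefore
$$C_{\psi_r}^{-1}\frac{d}{dr}C_{\psi_r}=\sum_{j\ge M}b_jr^{2j-1}L_j.$$
The first claim follows from (10) and (11). For the second, write $C_\psi=r^{N-h}C_{\psi_r}r^{h-N}$ with $r=n^{-1/(4M)}$, and use (9) and (11). ∎

To each Jordan block of size $d$ of the nilpotent operator $L_1$, attach the *weights* $d-1,d-3,\dots,1-d$. List all weights as $w_1\ge\dots\ge w_p$. Put $D_k=\sum_{j\le k}w_j$ and $\delta_k=nD_k/(hp)$.

**Lemma 4 (Laplacian Weights).**

(a) For $s>0$, one has $\Psi_k(e^{sL_1})\ge\delta_k\log(s\sqrt n)-3$.

(b) If $L=\sum_{j<M}a_jL_j$ with $a_1=1$, then $\Psi_k(e^L)\le\frac12\delta_k\log n+\sqrt3\sum_j|a_j|$.

(c) As $n\to\infty$, the empirical distribution of the numbers $nw_j/(2h)$ converges to the Laplace law with density $2e^{-4|t|}$.

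*Proof.* We first describe the Jordan blocks. Consider the Fischer inner product, in which the polynomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. In this basis, the matrix $\Delta$ of the Laplacian has entries $\sqrt{\alpha_i(\alpha_i-1)}$ where the matrix of $L_1$ has entries $\alpha_i$. Hence $\Delta=\Gamma L_1\Gamma^{-1}$, where
$$\Gamma=\operatorname{diag}\Big(\prod_i\gamma_{\alpha_i}\Big),\qquad\gamma_0=\gamma_1=1,\qquad\gamma_j=\gamma_{j-2}\sqrt{j/(j-1)}.$$
Since $1\le\gamma_j\le\sqrt h$ for $j\le h$, we have $\langle\Gamma\rangle\le n^2\log h/(2h)\le1$.

The adjoint of the Laplacian is multiplication by $\varrho=\sum_iz_i^2$. The space $\mathcal P_h$ splits orthogonally into chains $Y,\varrho Y,\dots,\varrho^{d-1}Y$ [19, Ch. IV]. Here $Y$ is homogeneous and harmonic of some degree $t$, with $t+2(d-1)\in\{h-1,h\}$. In the normalized basis $e_0,\dots,e_{d-1}$ of a chain, $\Delta e_0=0$ and
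$$\Delta e_a=\sqrt{\beta_a}\,e_{a-1},\qquad\beta_a=2a(2a+2t+n-2).$$
For $1\le a\le d-1$,
$$\frac{\beta_a}{a^2}\ge\frac{t+2a}a\ge\frac{h-1}{d-1}\ge\frac hd. \tag{12}$$

These chains are the Jordan blocks. They also show that $L_1$ maps the homogeneous polynomials of each degree onto those of degree two less. Thus
$$\sum_{\rm chains}\max\{d-j,0\}=\operatorname{rank}L_1^j=p_{h-2j}\qquad(j\ge0). \tag{13}$$
Multiplying by $j$ and summing over $j$ gives
$$\sum_{\rm chains}d^3=p+6\sum_jjp_{h-2j}\le p+3\binom{n+h+1}{n+2}\le\frac{7ph^2}{n^2}. \tag{14}$$

(a) On a chain, the $(a,b)$ entry of $e^{s\Delta}$ is $\binom ba\tau_b/\tau_a$, where $\tau_b=\prod_{j=1}^b(s\sqrt{\beta_j}/j)$. Consider the minor formed by the first $i$ rows and the last $i$ columns. Since $\det\big[\binom{d-i+b}a\big]_{0\le a,b<i}=1$, this minor equals
$$\prod_{a<i}\frac{\tau_{a+d-i}}{\tau_a}\ge\big(s\sqrt{h/d}\big)^{i(d-i)},$$
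where we used (12). The exponent $i(d-i)$ is the sum of the $i$ largest weights of the chain.

In each chain, let $i$ be the number of its weights among $w_1,\dots,w_k$. The product of the resulting minors is a $k\times k$ minor of $e^{s\Delta}$. Using $i(d-i)\le d^2/4$, the bound $\log x\le x$, and (14), we obtain
$$\Psi_k(e^{s\Delta})\ge\delta_k\log(s\sqrt n)-\frac{n^2}{8h^2p}\sum_{\rm chains}d^3\ge\delta_k\log(s\sqrt n)-1.$$
By (9), conjugation by $\Gamma$ changes $\Psi_k$ by at most $2$.

(b) The operators $L_j$ with $j\ge2$ lower the degree by at least four. Hence $L$ maps $\mathcal P_t$ onto $\mathcal P_{t-2}$ for each $t\le h$. By (13), it has the same Jordan type as $L_1$.

In a Jordan basis, $L$ lowers weights by two. The total weights on the $k$th exterior power lie in $[-D_k,D_k]$. Therefore $\wedge^ke^{sL}$ is a polynomial in $s$ of degree at most $D_k$. The maximum principle on $|s|\ge n^{-1/2}$ gives
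$$\|\wedge^ke^L\|_2\le n^{D_k/2}\max_{|s|=n^{-1/2}}\|\wedge^ke^{sL}\|_2.$$
On that circle, (10) and (11) give $\Psi_k(e^{sL})\le\sqrt3\sum_j|a_j|$.

(c) For $j\ge1$, a chain has $\lceil\max\{d-j,0\}/2\rceil$ weights that are at least $j$. There are $p_h-p_{h-2}\le2np/h$ chains. By (13), the fraction of weights that are at least $j$ is $p_{h-2j}/(2p)+O(n/h)$. For fixed $t>0$ and $j=\lceil2th/n\rceil$,
$$\frac{p_{h-2j}}{p}=\prod_{i=1}^n\Big(1-\frac{2j}{h+i}\Big)\longrightarrow e^{-4t}.$$
The weights are symmetric about zero, which completes the proof. ∎

**Theorem 4 (Laplace Law at Half-Width Two).** For every $c\in\mathbb R$,
$$\lim_{n\to\infty}\theta_n\Big(2+c\,\frac{\log n}n\Big)=\begin{cases}\frac12e^{2c},&c\le0,\\[2pt]1-\frac12e^{-2c},&c\ge0.\end{cases}$$
In particular, $\theta_n(R)$ tends to $0$ for $0<R<2$, to $\frac12$ for $R=2$, and to $1$ for $R>2$.

*Proof.* *Step 1: Reduction to singular values.* Let $R=2+c(\log n)/n$, with $n$ large. Put $J(z)=z+1/z$, $U=C_J$, and $A=U(R/2)^N$.

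On $\mathbb T^n$, the Laurent polynomial $q(\frac R2J(z_1),\dots,\frac R2J(z_n))$ takes exactly the values of $q$ on the cube. Its coefficients are invariant under sign changes of the exponents. Hence
$$\|Aq\|_c\le\|q\|_{[-R,R]^n}\le2^n\sqrt p\,\|Aq\|_c.$$
By Lemma 1(c) and the min–max principle, the fraction of singular values of $A$ above one tends to $\theta_n(R)$ as $h\to\infty$. For each $n$, fix $h\ge n^3$ so that the two differ by at most $1/n$.

*Step 2: Upper bound on $\Psi_k(U)$.* Fix $M\ge2$. Let $\phi$ be the time-one map, near infinity, of $\dot z=\sum_{j<M}a_jz^{1-2j}$. Then $C_\phi=e^L$ with $L=\sum_{j<M}a_jL_j$.

The coefficient of $z^{1-2j}$ in $\phi$ equals $a_j$ plus a polynomial in $a_1,\dots,a_{j-1}$. We can therefore choose $a_1=1,a_2,\dots,a_{M-1}$, independently of $n$ and $h$, so that $\psi=J\circ\phi^{-1}$ has order $M$. Then
$$U=e^LC_\psi. \tag{15}$$
By (9) and Lemmas 3 and 4(b),
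$$\Psi_k(U)\le\Big(\frac{\delta_k}2+\frac1{2M}\Big)\log n+O_M(1),$$
uniformly in $k$.

*Step 3: Lower bound on $\Psi_k(U)$.* Put $U_r=r^{-N}Ur^N$. This operator is polynomial in $r$, and changing the phase of $r$ conjugates it by a unitary. By the three-circles theorem, $\Psi_k(U_r)$ is convex in $\log r$.

At $r=n^{-1/4}$, Lemma 3 with $\psi=J$ and $M=1$ gives $\Psi_k(U_r)\le O(1)$.

At $r=n^{-1/8}$, use (15) with $M=2$ to write $U_r=e^{r^2L_1}\,r^{-N}C_\psi r^N$. Lemmas 3 and 4(a) give $\Psi_k(U_r)\ge\frac14\delta_k\log n-O(1)$.

The number $n^{-1/8}$ is the geometric mean of $n^{-1/4}$ and $1$. Convexity therefore yields
$$\Psi_k(U)\ge\tfrac12\delta_k\log n-O(1),$$
again uniformly in $k$.

*Step 4: The limit law.* Put $\hat A=U(R/2)^{N-h}$. By (9) and (11), $|\Psi_k(\hat A)-\Psi_k(U)|\le|\log(R/2)|\to0$. Since $M$ was arbitrary, Steps 2 and 3 give
$$\max_k\frac1p\Big|\sum_{j\le k}\Big(\frac{\varsigma_j(\hat A)}{\log n}-\frac{nw_j}{2h}\Big)\Big|\longrightarrow0.$$
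The two sequences in this sum thus have the same limiting average over every index window $[ap,bp]$ with $0<a<b<1$. Both are nonincreasing, and the Laplace quantile function is continuous. Shrinking the windows shows that the numbers $\varsigma_j(\hat A)/\log n$ also have the limit law of Lemma 4(c).

Finally, $\varsigma_j(A)=\varsigma_j(\hat A)+n\log(R/2)$ and $n\log(R/2)/\log n\to c/2$. By Step 1,
$$\theta_n(R)\longrightarrow\int_{-c/2}^\infty2e^{-4|t|}\,dt,$$
which is the stated formula. The claims for fixed $R$ follow from monotonicity. ∎

**Remark 3 (On Units).** The prior (2) depends on the units of the state. If it is imposed in the coordinates $x/\rho$, then the error in the coefficient of $x^\alpha$ is weighted by $\rho^{|\alpha|}$, and $\theta(S)$ becomes $\theta(S/\rho)$. On a high-dimensional cube of half-width $R$, the limiting saving is thus almost total if $\rho>R/2$, and almost zero if $\rho<R/2$. What matters is the assumed decay rate of the coefficient errors with the degree.

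## VI. Case Studies

The numbers below are evaluations of the preceding formulas in the limit (5). They are not simulations.

### A. Scalar Plant

Let $x^+=f(x)+u+\omega$ and $X_{\mathbf i}=[-R,R]\subset\operatorname{int}X_{\mathbf s}$, with $R\ge1$. The feedback $\nu=-f$ makes $X_{\mathbf i}$ admissible. Every prior satisfying Assumption 1 therefore saves the fraction $\frac4\pi\arctan\frac1R$.

| Half-width $R$ | 1 | 2 | 5 | 15 |
|---|---|---|---|---|
| Limiting saving | 100% | 59.0% | 25.1% | 8.5% |

### B. Rotating Rigid Spacecraft

The spacecraft benchmark of [1] has $n=3$, $X_{\mathbf i}=[-5,5]^3$, $X=[-25,25]^3$, and a constant invertible input matrix. The feedback $\nu=-g^{-1}f$ makes $X_{\mathbf i}$ admissible, so $\theta^\star=\theta_3(5)$. By Theorem 3, the limiting saving lies between 1.5% and 14.1%. By Remark 2, the same holds for single trajectories.

The sum-of-squares program of [1] imposes (8) on all of $X$. By Theorems 2 and 3, it then needs at least $(0.998-o(1))m$ samples. The saving of about one half reported in [1] for $h=2$ therefore cannot persist as the dictionary grows, when the comparison is with an optimal purely data-driven experiment.

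## VII. Conclusion

For a fixed plant strictly inside a spectral-norm prior, we determined the fraction of freely placed samples that the prior saves in safety certification, in the limit of large dictionary degree and then small noise. The remaining fraction is the infimum of the equilibrium masses of the admissible invariant sets, and it is independent of the accuracy of the prior. On cubes of growing dimension, it has a sharp transition at half-width two, with a Laplace profile. Our results do not give convergence rates in the degree or optimal single trajectories for underactuated plants, and both questions remain open here.
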